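# Shapley Attributions for FANOVA Gaussian Processes Recover Features Optimally Before Prediction Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Shapley values of a FANOVA Gaussian process (GP) can be computed exactly in polynomial time, and in experiments they single out influential features well. We determine how much data this takes and whether another attribution could do with less. The regression function is drawn from a FANOVA GP on $s$ unknown features out of $d$, with interactions of order $q\ge2$ and higher. With $n\ll s^q$ samples no method can predict, even if it is told the $s$ features. We prove a dichotomy throughout this regime, for stationary base kernels and, when $q=2$, for all bounded ones. If $n\gg s\,d^{(q-1)/2}$, the Shapley values of one GP fitted to all features rank every influential feature above every other feature. If $n\ll s\,d^{(q-1)/2}$, every ranking by scores of degree $o(\log d/\log\log d)$ in the responses is asymptotically no better than random, however the scores depend on the inputs. Exhaustive search succeeds from $n\gg s^{(q+1)/2}$, which is statistically optimal. Feature attribution therefore has three distinct sample thresholds, and Shapley values attain the best one available to low-degree scores.

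## 1 Introduction

Feature attributions of a fitted model are routinely read as statements about the process that generated the data. The usual justification passes through accuracy: a model close to the true regression function should have nearly the true importances [1]. This argument says nothing when there are many features and the signal is spread over their interactions, since accurate prediction may then be out of reach.

Functional ANOVA Gaussian processes (FANOVA GPs) [2] are designed for such interactions. Mohammadi et al. [3] showed that their variance-based Shapley values [4] can be computed exactly without enumerating feature subsets. They also reported that the resulting ranking, FGPX-Shapley-G, recovers influential features better than several standard selectors. Later work has accelerated related computations [5]. The statistical questions behind those experiments remain: when is the ranking right, and can any other ranking be right sooner?

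Existing theory does not settle them. Consistency results for nonparametric and GP-based variable selection [6, 7] leave computation aside. Scalable kernel selectors that pool the interactions of a feature are used in practice [8, 9], but to our knowledge their optimality has not been established. It is known that explained variance can be estimated before a predictor can be learned [10]. Closest to this paper, Zhu et al. [11] showed that derivatives of a kernel predictor reveal features of non-vanishing order-$q$ influence from $d^{q-1+\delta}$ samples.

We study FGPX-Shapley-G itself, on data from a FANOVA GP supported on a hidden set of features. Our contributions, stated here for stationary kernels, are the following.

1. **Explaining the unpredictable.** The Shapley ranking is exactly correct once $n\gg s\,d^{(q-1)/2}$. For $s\gg\sqrt d$, this is polynomially fewer samples than any method needs to predict (Theorem 3).
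2. **Optimality among attributions.** Below that sample size, and before prediction is possible, every low-degree score gives a random influential feature an asymptotically uniform rank (Theorem 5). The statement is unconditional.
3. **A gap to exhaustive search.** The influential features are statistically identifiable much earlier, at $n\approx s^{(q+1)/2}$ (Theorem 6).

## 2 Preliminaries

**Notations.** The feature set is $\mathcal D=\{1,\dots,d\}$. The inputs $\boldsymbol x_1,\dots,\boldsymbol x_n$ form the rows of $\mathbf X$, and $\boldsymbol y$ holds the responses. We write $\odot$ for the element-wise product, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The matrix $\mathbf A^\circ$ is $\mathbf A$ with its diagonal set to zero. Limits are taken as $d\to\infty$, and $a\ll b$ means that $a\le d^{-\delta}b$ for some fixed $\delta>0$ and all large $d$. All proofs are in Appendix A.

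### 2.1 FANOVA Gaussian process with hidden features

The entries of $\mathbf X$ are i.i.d. with a fixed law $\pi$. The base kernel $\tilde k$ is fixed, measurable, bounded and positive semidefinite. It satisfies the FANOVA constraint $\int\tilde k(x,t)\,d\pi(t)=0$ for all $x$, and is scaled so that $\mathbb E\,\tilde k(X,X)=1$. With $X,X'\sim\pi$ independent, put
$$L(x,x')=\int\tilde k(x,t)\tilde k(t,x')\,d\pi(t),\qquad \lambda=\mathbb E\,L(X,X),$$
$$\beta=\mathbb E\big[\tilde k(X,X')L(X,X')\big],\qquad \gamma=\operatorname{Cov}\big(\tilde k(X,X),L(X,X)\big).$$
We assume $\lambda>0$. Then $\beta>0$, because $\lambda$ and $\beta$ are the sums of the squared and cubed eigenvalues of the integral operator of $\tilde k$.

Call the kernel *stationary*, and set $\chi=0$, if $\tilde k(x,x)$ and $L(x,x)$ are constant. Otherwise set $\chi=1$. Stationary examples include the centered categorical kernel on uniform categories and centered translation-invariant kernels on a uniform circle.

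For $\mathcal S\subseteq\mathcal D$ let $\tilde k_{\mathcal S}(\boldsymbol x,\boldsymbol x')=\prod_{j\in\mathcal S}\tilde k(x_j,x'_j)$, with Gram matrix $\mathbf K_{\mathcal S}$. Define $\mathbf L_{\mathcal S}$ from $L$ in the same way.

The set $\mathcal A$ of *influential features* is a uniformly random $s$-subset of $\mathcal D$. Given $\mathcal A$,
$$f\sim\mathcal{GP}\Big(0,\ \sum_{r=q}^Q h_r\binom sr^{-1}\sum_{\mathcal S\subseteq\mathcal A,\,|\mathcal S|=r}\tilde k_{\mathcal S}\Big),\qquad y_a=f(\boldsymbol x_a)+\epsilon_a. \tag{1}$$
The pair $(\mathcal A,f)$, the inputs and the noise variables $\epsilon_a\sim\mathcal N(0,\sigma^2)$ are independent. The orders $2\le q\le Q$ and the variances $h_q>0$, $h_r\ge0$, $\sigma^2>0$ are fixed, with $\sigma^2+\sum_rh_r=1$. We write $\mathbf C$ for the covariance of $\boldsymbol y$ given $(\mathbf X,\mathcal A)$. Throughout, $1\ll s\ll d$, and $n\le s^q$ except in Corollary 4.

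### 2.2 Global Shapley values and polynomial scores

The analyst does not know $\mathcal A$ and fits a FANOVA GP to all $d$ features. Its order variances are $\sigma_r^2=\hat h_r/\binom dr$ for $q\le r\le Q$, and its noise variance is $\hat\sigma^2$. The constants $\hat h_q>0$, $\hat h_r\ge0$ and $\hat\sigma^2>0$ need not be the true ones. A common rescaling leaves the posterior mean unchanged, so we let them sum to one. Put
$$\Sigma=\hat\sigma^2\mathbf I+\sum_{q\le|\mathcal S|\le Q}\sigma^2_{|\mathcal S|}\mathbf K_{\mathcal S},\qquad\boldsymbol\alpha=\Sigma^{-1}\boldsymbol y.$$
FGPX-Shapley-G [3] returns the global Shapley values of the posterior mean,
$$\phi_i=\boldsymbol\alpha^\top\Big(\sum_{\mathcal S\ni i,\ q\le|\mathcal S|\le Q}\frac{\sigma^4_{|\mathcal S|}}{|\mathcal S|}\mathbf L_{\mathcal S}\Big)\boldsymbol\alpha. \tag{2}$$
We compare them with the following class.

**Definition 1 (Polynomial ranking).** A *score of degree $D$* is a polynomial in $\boldsymbol y$ of degree at most $D$ whose coefficients are arbitrary measurable functions of $\mathbf X$. Scores $g_1,\dots,g_d$ define $\operatorname{rank}(i)\in\{1,\dots,d\}$ by sorting in decreasing order, with ties broken by index.

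The coefficients may depend on all model parameters, and their computation is unrestricted. Degree two already covers many methods. For any predictor linear in $\boldsymbol y$, it contains global Shapley values, unnormalized Sobol indices, mean squared local Shapley values, mean squared derivatives, and squared-loss permutation and leave-one-covariate-out importances.

Two sample sizes govern the results:
$$(n_0,\ n_*)=\begin{cases}\big(s^{(q+1)/2},\ s\,d^{(q-1)/2}\big)&\text{if }\chi=0\text{ or }q=2,\\ \big(s^2,\ s^2\big)&\text{if }\chi=1\text{ and }q\ge3.\end{cases} \tag{3}$$
We call the model *regular* if $\chi=0$, or $q=2$, or $\gamma>0$.

## 3 Explaining the unpredictable with global Shapley values

We first record that prediction is impossible in the regime of interest.

**Proposition 2.** Let $n\ll s^q$ and let $\boldsymbol x$ be a fresh input. Every predictor $\hat f$ built from $(\mathbf X,\boldsymbol y,\mathcal A)$ satisfies $\mathbb E(\hat f(\boldsymbol x)-f(\boldsymbol x))^2\ge(1-o(1))\,\mathbb Ef(\boldsymbol x)^2$.

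The attributions can nevertheless be right. Write $Z\prec B$, or $Z=O_\prec(B)$, if for all $\varepsilon>0$ and $p\ge1$ we have $\|Z\|_{L^p}\le d^\varepsilon B$ for large $d$, uniformly in any indices. Put
$$N=\binom{d-1}{q-1},\qquad F^2=\frac{n^2}N+\chi n,\qquad \mu=\frac1s\Big(qh_q\beta^q\,\frac{n^2}N+\gamma\lambda^{q-1}n\sum_rrh_r\Big).$$

**Theorem 3.** Fix $\mathcal A$.

1. There is a random variable $B$, the same for all features, such that
$$\frac{q\,\phi_i}{N\sigma_q^4}=B+\mu\,\mathbf 1\{i\in\mathcal A\}+O_\prec\Big(F+\frac{F^2}{\sqrt{sd}}\Big). \tag{4}$$
2. If the model is regular and $n\gg n_*$, then with probability tending to one
$$\min_{i\in\mathcal A}\phi_i>\max_{j\notin\mathcal A}\phi_j,$$
and this is the largest gap between consecutive sorted values.

To see where the threshold comes from, note that $\phi_i$ adds up about $N$ squared interaction estimates. Each carries noise of order $1/n$, and together they carry signal of order $1/s$. The total noise $N/n$ can far exceed the signal, but nearly all of it is common to all features. Only its fluctuation $\sqrt N/n$ affects the ranking.

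The parameters $q$ and $s$ need not be known. Consider every order $r\in\{2,\dots,Q\}$ and every power of two $n'\le n/2$. For each such pair, fit the GP with $\hat h_r=\hat\sigma^2=1/2$ to two disjoint subsamples of size $n'$. In each fit, keep the features above the first largest gap, or none if all values are equal. Accept the set if the two fits agree and it has at most $d/2$ elements.

**Corollary 4.** Suppose the model is regular, $n\le d^{O(1)}$ and $n_*\ll\min(n,s^q)$. Then the union of the accepted sets equals $\mathcal A$ with probability tending to one.

## 4 Explaining with fewer samples

**Polynomial rankings.** Low-degree lower bounds are standard evidence for computational barriers in planted problems [12, 13, 14]. They usually bound the correlation between a polynomial and the signal. This does not by itself exclude a successful threshold or ranking built from that polynomial, a difficulty recently studied for testing problems in [15, 16]. Part 1 below addresses rankings directly, and part 2 is the conventional statement.

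**Theorem 5.** Let $n\ll\min(n_*,s^q)$, with any base kernel as in Section 2.1.

1. Let $I$ be uniform in $\mathcal A$. For any scores of degree $o(\log d/\log\log d)$, the ratio $\operatorname{rank}(I)/d$ converges in law to the uniform distribution on $[0,1]$. In particular, the top $s$ features contain $o(s)$ influential ones in expectation.
2. There is $\delta>0$ such that every square-integrable score of degree at most $d^\delta$ has correlation $o(1)$ with $\mathbf 1\{i\in\mathcal A\}$, uniformly over the score and $i$.

Theorems 3 and 5 give the announced dichotomy. In a regular model with $n\ll s^q$, and up to factors $d^{o(1)}$ in $n$, either the Shapley ranking is perfect or all these rankings are no better than random.

The proof is a coupling. We write $\boldsymbol y=\mathbf C^{1/2}\boldsymbol z$, with $\boldsymbol z$ standard Gaussian and independent of $\mathcal A$. Every low-degree polynomial in $\boldsymbol y$ turns out to be close, relative to its own size, to a polynomial in $\boldsymbol z$ that does not involve $\mathcal A$. Gaussian anti-concentration then shows that the two have the same sign.

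**Exhaustive search.** The information that these rankings miss is present in the data. Split the sample into halves $(\mathbf X,\boldsymbol y)$ and $(\mathbf X',\boldsymbol y')$. For each $s$-set $\mathcal B$, let $\xi_{\mathcal B}$ be the posterior mean from the first half under model (1) with $\mathcal A=\mathcal B$. Let $\hat{\mathcal A}$ minimize $\|\boldsymbol y'-\xi_{\mathcal B}(\mathbf X')\|$.

**Theorem 6.** For any base kernel as in Section 2.1:

1. If $n\gg s^{(q+1)/2}$, then $|\hat{\mathcal A}\cap\mathcal A|/s\to1$ in probability.
2. If $n\ll n_0$, then $|\tilde{\mathcal A}\cap\mathcal A|/s\to0$ in probability for every estimator $\tilde{\mathcal A}$ of size $s$.

Together with Theorem 3, this identifies $n_0$ as the statistical threshold in every regular model.

## 5 Illustrations

The following examples are consequences of the theorems, not simulations.

**Three thresholds.** Take $s=d^{3/4}$.

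| Model | Exhaustive search | Shapley values and best polynomial ranking | Prediction needs at least |
|---|---|---|---|
| $q=2$, any bounded kernel | $d^{9/8}$ | $d^{5/4}$ | $d^{3/2}$ |
| $q=3$, stationary kernel | $d^{3/2}$ | $d^{7/4}$ | $d^{9/4}$ |
| $q=3$, $\gamma>0$ | $d^{3/2}$ | $d^{3/2}$ | $d^{9/4}$ |

The first row includes the constrained squared exponential kernel used in [3]. The last includes $\tilde k(x,x')=xx'$ for a bounded standardized feature with non-constant $|X|$. There each influential feature changes the local variance of the response, and Shapley values use this extra signal optimally.

**A ranking that is exactly wrong.** Regularity cannot simply be dropped. Let $q\ge3$, $\gamma<0$ and $s^2\ll n\ll\min(d^{q-1},s^q)$. Then $\mu\asymp-n/s$ dominates the error in (4), so the influential features occupy the *last* $s$ positions with probability tending to one.

Such kernels exist. Let $\tilde k$ be the inner product on $\mathbb R^{11}$. Let $\pi$ be the equal mixture of the uniform laws on $\{\pm e_0/\sqrt2\}$ and $\{\pm\sqrt{3/2}\,e_j:1\le j\le10\}$. Then $(\tilde k(x,x),L(x,x))$ equals $(1/2,10/80)$ or $(3/2,9/80)$, so $\gamma<0$.

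## 6 Discussion

A GP with no predictive power can have an entirely correct feature ranking. In regular models, no polynomial ranking finds the features with polynomially fewer samples, although exhaustive search often does.

The results assume independent features with a known law and a function drawn from (1). They locate thresholds up to factors $d^{o(1)}$. The fitted GP omits orders below $q$, a choice that Corollary 4 makes automatically. Theorem 5 does not cover all polynomial-time algorithms. For tree ensembles, or for GPs whose hyperparameters are tuned on $\boldsymbol y$, it is only evidence of a barrier.

## Appendix A. Proofs

Constants may depend on the fixed model parameters. Bounds of the form $\prec$ are preserved by sums, products, conditional expectations and maxima of $d^{O(1)}$ variables. By Markov's inequality, $Z\prec B$ implies $|Z|\le d^\varepsilon B$ outside an event of probability smaller than any fixed power of $1/d$.

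### A.1 Kernel matrix estimates

We use three standard inequalities.

**(T1)** Let $Z_1,Z_2,\dots$ be independent. For $r$-sets $\mathcal T$, let $u_{\mathcal T}$ be a function of $(Z_j)_{j\in\mathcal T}$ that integrates to zero in each argument. Then for $p\ge2$,
$$\Big\|\sum_{\mathcal T}u_{\mathcal T}\Big\|_{L^p}\le C_{p,r}\Big(\sum_{\mathcal T}\|u_{\mathcal T}\|_{L^p}^2\Big)^{1/2}.$$
To obtain this, group the terms by $\max\mathcal T$, apply Burkholder's and Minkowski's inequalities, and induct on $r$. After diagonalization, it gives $\|\boldsymbol y^\top\mathbf A\boldsymbol y-\operatorname{tr}\mathbf{AC}\|_{L^p}\le C_p\|\mathbf C\|\|\mathbf A\|_F$ for $\boldsymbol y\sim\mathcal N(0,\mathbf C)$.

**(T2)** [17, Theorem A.1] Independent positive semidefinite matrices $\mathbf P_a$ of dimension $d^{O(1)}$ satisfy
$$\Big\|\,\big\|\textstyle\sum_a\mathbf P_a\big\|\,\Big\|_{L^p}\le2\big\|\textstyle\sum_a\mathbb E\mathbf P_a\big\|+C_p\log d\ \big\|\max_a\|\mathbf P_a\|\big\|_{L^p}.$$

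**(T3)** [18] A nonzero polynomial $G$ of degree at most $D$ in a standard Gaussian vector satisfies $\mathbb P(|G|\le t\|G\|_{L^2})\le CDt^{1/D}$, with $C$ absolute.

Let $\boldsymbol w_{\mathcal U}\in\mathbb R^n$ have entries $\prod_{j\in\mathcal U}(\tilde k(x_{aj},x_{aj})-1)$. The diagonal of $\mathbf K_{\mathcal S}$ is $\sum_{\mathcal U\subseteq\mathcal S}\boldsymbol w_{\mathcal U}$. Part (b) of the next lemma follows the decoupling approach to kernel matrices used in [19].

**Lemma 7.** Fix $\mathcal B\subseteq\mathcal D$ of size $t\ge s-1$, and $1\le r\le Q$. Let $\mathcal S$ range over the $r$-subsets of $\mathcal B$, and put $\Gamma=\binom tr^{-1}\sum_{\mathcal S}\mathbf K_{\mathcal S}$.

(a) The off-diagonal entries of $\Gamma$ are $O_\prec(t^{-r/2})$. Its diagonal entries are bounded and equal $1+O_\prec(\chi t^{-1/2})$. The same holds for $\mathbf L_{\mathcal S}$, with $\lambda^r$ in place of $1$.

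(b) If $n\le t^r$, then $\|\Gamma-\mathbf I\|\prec\sqrt{n/t^r}+\chi t^{-1/2}$.

(c) Between Euclidean norms, the map $\boldsymbol c\mapsto\sum c_{\mathcal S}\mathbf K_{\mathcal S}^\circ$ has norm $\prec n+t^{r/2}$. The map $\boldsymbol c\mapsto\sum c_{\mathcal S}\boldsymbol w_{\mathcal S}$ has norm $\prec\chi(\sqrt n+t^{r/2})$.

*Proof.* (a) Apply (T1) to the independent columns of $\mathbf X$. On the diagonal, first expand in the centered products $\boldsymbol w_{\mathcal U}$, whose coefficients are $O(t^{-|\mathcal U|})$. The same argument applies to $L$, which also integrates to zero in each argument.

For (b) and (c), let $\mathcal I$ be a uniformly random set of sample indices. Any sum over pairs $a\ne b$ is four times the expected sum over $a\in\mathcal I$, $b\notin\mathcal I$. By Minkowski's inequality it suffices to treat a fixed split $\mathcal I,\mathcal J$.

(b) Cauchy–Schwarz in the reproducing kernel Hilbert space, with $\mathbb E\tilde k(X,X)=1$, gives $\mathbf L_j\preceq\mathbf K_j$. Hence $\mathbf L_{\mathcal S}\preceq\mathbf K_{\mathcal S}$ by the Schur product theorem.

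Given the samples in $\mathcal J$, the rows of $\Gamma_{\mathcal{IJ}}$ are independent. Their second moment matrix is
$$\binom tr^{-2}\sum_{\mathcal S}(\mathbf L_{\mathcal S})_{\mathcal{JJ}}\preceq\binom tr^{-1}\Gamma_{\mathcal{JJ}},$$
and their squared norms are $\prec n/t^r$ by (a). Let $x$ be the $L^{2p}$ norm of $\|\Gamma^\circ\|$. Then (T2) gives $x^2\le d^\varepsilon(n/t^r)(1+x)$. Since $n\le t^r$, it follows that $\|\Gamma^\circ\|\prec\sqrt{n/t^r}$. Part (a) handles the diagonal.

(c) The Gram matrix of the first map is $\sum_{a\ne b}\boldsymbol v_{ab}\boldsymbol v_{ab}^\top$, where $\boldsymbol v_{ab}=(\tilde k_{\mathcal S}(\boldsymbol x_a,\boldsymbol x_b))_{\mathcal S}$. We have $\|\boldsymbol v_{ab}\|^2=O(t^r)$. Given either of the two samples, the expectation of $\boldsymbol v_{ab}\boldsymbol v_{ab}^\top$ is a bounded diagonal matrix.

For $a\in\mathcal I$ put $\mathbf P_a=\sum_{b\in\mathcal J}\boldsymbol v_{ab}\boldsymbol v_{ab}^\top$. Applying (T2) given $\boldsymbol x_a$ yields $\|\mathbf P_a\|\prec n+t^r$. Applying it again, given the samples in $\mathcal J$, yields $\|\sum_a\mathbf P_a\|\prec n^2+t^r$.

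The second map vanishes if $\chi=0$. Otherwise it has independent rows of squared norm $O(t^r)$ with bounded diagonal second moment matrices, and (T2) applies once. ∎

Since $n\le s^q$, part (b) gives
$$\|\mathbf C-\mathbf I\|\prec\sqrt{n/s^q}+\chi s^{-1/2},\qquad\|\mathbf C\|\prec1,\qquad\|\Sigma-\mathbf I\|\prec F/\sqrt{nd}. \tag{5}$$

### A.2 Proof of Proposition 2

Given $\mathcal A$, the best predictor is $\xi_{\mathcal A}(\boldsymbol x)=\boldsymbol\kappa^\top\mathbf C^{-1}\boldsymbol y$, where $\boldsymbol\kappa$ holds the prior covariances between $f(\boldsymbol x)$ and the $f(\boldsymbol x_a)$. Given all inputs, this predictor is a centered Gaussian with variance at most $\sigma^{-2}\|\boldsymbol\kappa\|^2$. By Lemma 7(a),
$$\xi_{\mathcal A}(\boldsymbol x)^2\prec n/s^q. \tag{6}$$
Its risk is therefore $\mathbb Ef(\boldsymbol x)^2-\mathbb E\xi_{\mathcal A}(\boldsymbol x)^2=\sum_rh_r-o(1)$. ∎

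### A.3 Proof of Theorem 3

**Step 1: The common term.** Put $a_r=q\sigma_r^4/(rN\sigma_q^4)$, so that $a_q=1/N$ and $a_r=O(d^{-2(r-q)}/N)$. The left side of (4) is $\boldsymbol\alpha^\top(\mathbf L_i\odot\mathbf H_i)\boldsymbol\alpha$, where
$$\mathbf H_i=\sum_{r=q}^Qa_r\sum_{\mathcal T\subseteq\mathcal D\setminus\{i\},\,|\mathcal T|=r-1}\mathbf L_{\mathcal T}.$$
By Lemma 7(a), the off-diagonal entries of $\mathbf H_i$ are $\prec N^{-1/2}$. Its diagonal entries are bounded and equal $\lambda^{q-1}+O_\prec(d^{-1/2})$. They differ from those of $\mathbf H_1$ by $O(\chi/d)$, because only a fraction $O(1/d)$ of the terms differ.

Define
$$B=\lambda\sum_a\alpha_a^2(\mathbf H_1)_{aa},\qquad\mathbf G_i=(\mathbf L_i-\lambda\mathbf I)\odot\mathbf H_i.$$
Then $\|\mathbf G_i\|_F\prec F$. Since $\|\boldsymbol\alpha\|^2\prec n$ and $\chi n\le F^2$, the left side of (4) equals $B+\boldsymbol\alpha^\top\mathbf G_i\boldsymbol\alpha+O_\prec(F^2/d)$. By (T1) given $\mathbf X$, together with (5) and $\Sigma\succeq\hat\sigma^2\mathbf I$,
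$$\boldsymbol\alpha^\top\mathbf G_i\boldsymbol\alpha=\operatorname{tr}(\Sigma^{-1}\mathbf G_i\Sigma^{-1}\mathbf C)+O_\prec(F). \tag{7}$$

**Step 2: Removing column $i$ from the fit.** Let $\mathbb E_i$ integrate out column $i$ of $\mathbf X$. Since $\mathbb E_i\mathbf K_i=\mathbf I$,
$$\Sigma-\mathbb E_i\Sigma=(\mathbf K_i-\mathbf I)\odot\sum_r\sigma_r^2\sum_{\mathcal T\not\ni i,\,|\mathcal T|=r-1}\mathbf K_{\mathcal T}.$$
This matrix has off-diagonal entries $\prec d^{-(q+1)/2}$ and diagonal entries $O(\chi/d)$. Its Frobenius norm is thus $\prec F/d$.

Let $\mathbf R=(\mathbb E_i\Sigma)^{-1}$, so that $\|\mathbf R\|\le\hat\sigma^{-2}$. The resolvent identity and (5) give
$$\|\Sigma^{-1}-\mathbf R\|_F\prec F/d,\qquad\|\mathbf R-\mathbf I\|\prec F/\sqrt{nd}.$$
Replacing $\Sigma^{-1}$ by $\mathbf R$ in (7) therefore costs $O_\prec(F^2/d)$.

The matrix $\mathbf A=\mathbf R(\mathbb E_i\mathbf C)\mathbf R$ has entries $\prec1$. Neither it nor $\mathbf H_i$ involves column $i$. Conditioning on the other columns and applying (T1) separately to the diagonal and off-diagonal terms,
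$$\operatorname{tr}(\mathbf R\mathbf G_i\mathbf R\,\mathbb E_i\mathbf C)=\sum_{a,b}(\mathbf L_i-\lambda\mathbf I)_{ab}(\mathbf H_i)_{ab}\mathbf A_{ab}\prec F.$$
If $i\notin\mathcal A$, then $\mathbf C=\mathbb E_i\mathbf C$, and (4) follows.

**Step 3: The signal.** If $i\in\mathcal A$, it remains to evaluate $\operatorname{tr}(\mathbf R\mathbf G_i\mathbf R\mathbf W)$, where
$$\mathbf W=\mathbf C-\mathbb E_i\mathbf C=(\mathbf K_i-\mathbf I)\odot\mathbf J,\qquad\mathbf J=\sum_rh_r\binom sr^{-1}\sum_{\mathcal T\subseteq\mathcal A\setminus\{i\},\,|\mathcal T|=r-1}\mathbf K_{\mathcal T}.$$
The off-diagonal entries of $\mathbf J$ are $\prec s^{-(q+1)/2}$. Its diagonal entries are $O(1/s)$, with mean $\sum_rrh_r/s$. As $n\le s^q$, we get $\|\mathbf W\|_F\prec\sqrt{n/s}$. Replacing $\mathbf R$ by $\mathbf I$ costs
$$O_\prec\Big(\frac F{\sqrt{nd}}\cdot F\cdot\sqrt{\frac ns}\Big)=O_\prec\Big(\frac{F^2}{\sqrt{sd}}\Big).$$
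We are left with $\sum_{a,b}u_{ab}$, where $u_{ab}=(\mathbf G_i)_{ab}\mathbf W_{ab}$.

For $a\ne b$, expand $u_{ab}$ into products indexed by two feature sets. Products with different sets integrate to zero over $\boldsymbol x_b$. With $\beta(x)=\int L(x,t)\tilde k(x,t)\,d\pi(t)$, this gives
$$\mathbb E[u_{ab}\mid\boldsymbol x_a]=\sum_ra_rh_r\binom sr^{-1}\sum_{i\in\mathcal S\subseteq\mathcal A,\,|\mathcal S|=r}\ \prod_{j\in\mathcal S}\beta(x_{aj})=O\Big(\frac1{sN}\Big).$$
In particular $\mathbb Eu_{ab}=qh_q\beta^q(sN)^{-1}(1+O(d^{-2}))$.

Apply (T1) to the Hoeffding decomposition of $\sum_{a\ne b}u_{ab}$. Its linear part is $\prec n^{3/2}/(sN)$, and its degenerate part is $\prec nN^{-1/2}s^{-(q+1)/2}$. Both bounds are $O(F)$, using $n\le s^q$ for the first. Replacing $n(n-1)$ by $n^2$ in the mean also costs $O(F)$.

The terms $u_{aa}$ are independent and $O(\chi/s)$, so their sum fluctuates by $O_\prec(F)$. Their mean is
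$$\gamma\,\mathbb E[(\mathbf H_i)_{aa}\mathbf J_{aa}]=\frac\gamma s\Big(\lambda^{q-1}\sum_rrh_r+O_\prec(d^{-1/2})\Big).$$
Thus $\sum_{a,b}u_{ab}=\mu+O_\prec(F+F^2/\sqrt{sd})$, which proves (4).

**Step 4: Recovery.** If $\chi=0$ or $\gamma>0$, then $\mu\asymp F^2/s$ by definition. If $q=2$, then $s\sqrt d\ll n\le s^2$ forces $n\gg d$, and again $\mu\asymp F^2/s$. In every case $n\gg n_*$ gives $F\gg s$.

The error in (4), divided by $\mu$, is therefore $\prec s/F+\sqrt{s/d}\ll1$. A union bound over $i$ proves part 2. ∎

### A.4 Proof of Corollary 4

Take $r=q$ and the largest allowed $n'\le s^q$. By Theorem 3, both fits return $\mathcal A$ with probability tending to one.

Now take any pair $(r,n')$ and condition on $(\mathcal A,f)$. The two returned sets are independent, and their laws are invariant under permutations of $\mathcal D\setminus\mathcal A$. A set with between $1$ and $d/2$ elements outside $\mathcal A$ has at least $d-s$ images under these permutations. So a set not contained in $\mathcal A$ is accepted with probability at most $1/(d-s)$. There are only $O(\log d)$ pairs. ∎

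### A.5 Proof of Theorem 5

**Step 1: Blocks.** Choose $\delta_0>0$ small and put
$$1/\rho=\big\lfloor\min(d,\,s^2d^{-\delta_0})/s\big\rfloor,\qquad t=s/\rho,\qquad\zeta=\sqrt{\rho s}=s/\sqrt t.$$
The hypothesis implies $n\ll s\,d^{(q-1)/2}$, $n\ll s^q$ and $\chi n\ll s^2$. For small enough $\delta_0$, therefore,
$$\rho\ll1,\qquad\zeta\gg1,\qquad n\ll s\,t^{(q-1)/2}. \tag{8}$$

Draw $s$ disjoint blocks of $1/\rho$ features uniformly at random, and let $\mathcal B$ be their union. Form $\mathcal A$ by choosing one uniform element from each block, independently. Then $\mathcal A$ has the required law. Write $\mathcal F$ for the information in $\mathbf X$ and the blocks, and $\theta_{\mathcal U}=\mathbf 1\{\mathcal U\subseteq\mathcal A\}$.

Let $\mathcal U$ range over subsets of $\mathcal B$ of size $1\le u\le Q$, and set $h_u=0$ for $u<q$. Expanding the diagonal of $\mathbf C$, and using $|\mathcal A|=s$, gives
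$$\mathbf C=\mathbf I+\sum_{\mathcal U}\tilde\theta_{\mathcal U}\Psi_{\mathcal U},\qquad\tilde\theta_{\mathcal U}=\zeta^{1-u}\theta_{\mathcal U},\qquad\Psi_{\mathcal U}=\zeta^{u-1}\Big(h_u\binom su^{-1}\mathbf K^\circ_{\mathcal U}+\tau_u\operatorname{diag}\boldsymbol w_{\mathcal U}\Big),$$
where $\tau_u=\sum_{r\ge u}h_r\binom{s-u}{r-u}/\binom sr=O(s^{-u})$.

Let $\Psi$ be the map $\boldsymbol c\mapsto\sum c_{\mathcal U}\Psi_{\mathcal U}$. Since $\zeta^{u-1}s^{-u}=s^{-1}t^{-(u-1)/2}$, Lemma 7(c) and (8) give
$$\|\Psi\|\prec\frac n{s\,t^{(q-1)/2}}+\frac{\chi\sqrt n}s+\frac1\zeta\ll1.$$
With (5), this yields $\eta=d^{-\delta_1}$, for a fixed $\delta_1>0$, such that each of the events
$$\{\|\Psi\|\le\eta\},\qquad\mathcal G=\{\|\mathbf C-\mathbf I\|\le\eta\}$$
fails with probability at most $d^{-3}$. Call $\mathcal F$ *good* if $\|\Psi\|\le\eta$ and $\mathbb P(\mathcal G\mid\mathcal F)\ge1/2$. For large $d$, this fails with probability at most $d^{-2}$.

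Steps 2 and 3 are conditional on a good $\mathcal F$.

**Step 2: An operator bound for Wick products.** For formal variables $\boldsymbol c=(c_{\mathcal U})$, let $M(\boldsymbol c)=\mathbb Ee^{\langle\boldsymbol c,\tilde\theta\rangle}$. Define symmetric random tensors $\Omega_m$, the Wick products [20], by
$$e^{\langle\boldsymbol c,\tilde\theta\rangle}=M(\boldsymbol c)\sum_{m\ge0}\frac{\langle\Omega_m,\boldsymbol c^{\otimes m}\rangle}{m!}. \tag{9}$$
As in [12], the main combinatorial fact is that disconnected configurations have zero cumulant.

**Lemma 8.** There is a constant $C_1$ such that $\mathbb E\langle\Omega_m,A\rangle^2\le\rho\,(2m)^{C_1m}\|A\|_F^2$ for all $m\ge1$ and all deterministic tensors $A$.

*Proof.* The generating function of $\mathbb E[\Omega_m\otimes\Omega_{m'}]$ is
$$\exp\big(\log M(\boldsymbol c+\boldsymbol c')-\log M(\boldsymbol c)-\log M(\boldsymbol c')\big).$$
So the second moment matrix of $\Omega_m$ is a sum over the partitions of $m$ left and $m$ right positions in which every cell meets both sides. There are at most $(2m)^{2m}$ such partitions.

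Up to permutations of rows and of columns, each summand is a tensor product of matrices $\mathcal K_{a,a'}$, one for each cell with $a\ge1$ left and $a'\ge1$ right positions. The rows of $\mathcal K_{a,a'}$ are indexed by $(\mathcal U_1,\dots,\mathcal U_a)$ and its columns by $(\mathcal U_{a+1},\dots,\mathcal U_\ell)$, where $\ell=a+a'$. Its entries are the joint cumulants of $\tilde\theta_{\mathcal U_1},\dots,\tilde\theta_{\mathcal U_\ell}$. It suffices to show $\|\mathcal K_{a,a'}\|\le\rho\,\ell^{O(\ell)}$.

List each $\mathcal U_l$ in increasing order. The *shape* of an entry records the sizes of the sets, which positions hold the same feature, and which hold features of the same block. There are $\ell^{O(\ell)}$ shapes. Fix one, and set all other entries to zero.

Let $e_L,e_R,e_0$ count the features occurring only on the left, only on the right, and on both sides. Let $b_L,b_R,b_0$ count blocks in the same way, and put $E=\sum_l(|\mathcal U_l|-1)$.

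Choices in different blocks are independent. The cumulant therefore vanishes unless the sets of blocks met by the $\mathcal U_l$ form a connected hypergraph. In that case $b_0\ge1$ and $b_0+b_L+b_R\le E+1$, so $b_L+b_R\le E$.

Since $\mathbb E\theta_{\mathcal V}\le\rho^{|\mathcal V|}$ for every $\mathcal V\subseteq\mathcal B$, the moment formula for cumulants bounds each entry by $\ell^{2\ell}\zeta^{-E}\rho^{e_0+e_L+e_R}$. Given a row, a column of this shape is determined by choosing the right-only blocks and then the right-only features within their blocks. So each row has at most $s^{b_R}\rho^{-e_R}$ nonzero entries. Likewise each column has at most $s^{b_L}\rho^{-e_L}$. The Schur test bounds the norm by
$$\ell^{2\ell}\,\zeta^{-E}\,\rho^{\,e_0+(e_L+e_R)/2}\,s^{(b_L+b_R)/2}.$$
Each side has at least as many features as blocks, so $e_0+e_L\ge b_0+b_L$ and $e_0+e_R\ge b_0+b_R$. The bound is thus at most $\ell^{2\ell}\rho^{b_0}\zeta^{b_L+b_R-E}\le\ell^{2\ell}\rho$. Summing over shapes completes the proof. ∎

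**Step 3: The coupling.** Realize $\boldsymbol y=\mathbf C^{1/2}\boldsymbol z$, with $\boldsymbol z\sim\mathcal N(0,\mathbf I)$ independent of $(\mathcal F,\mathcal A)$. For a polynomial $g$ of degree at most $D$, where $D\ge2$, put
$$T_j=\mathbb E[\nabla^jg(\boldsymbol y)\mid\mathcal A],\qquad\bar T_j=\mathbb ET_j.$$
Let $\mathrm{He}_j$ be the Hermite tensors. Gaussian integration by parts gives the first formula below, and the second defines $\bar g$:
$$g(\boldsymbol y)=\sum_j\frac{\langle(\mathbf C^{1/2})^{\otimes j}T_j,\mathrm{He}_j(\boldsymbol z)\rangle}{j!},\qquad\bar g(\boldsymbol z)=\sum_j\frac{\langle\bar T_j,\mathrm{He}_j(\boldsymbol z)\rangle}{j!}. \tag{10}$$
The map $g\mapsto\bar g$ is linear, and $\bar g(\boldsymbol z)$ is independent of $\mathcal A$.

Put $V^2=\mathbb E\bar g(\boldsymbol z)^2=\sum_j\|\bar T_j\|_F^2/j!$. If $g\ne0$ then $V>0$, since the highest nonzero derivative of $g$ is constant.

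**Lemma 9.** There is a constant $C_2$ with the following property. If $\kappa=D^{C_2}\eta\le1/10$, then
$$\mathbb E\sum_j\frac{\|T_j-\bar T_j\|_F^2}{j!}\le\rho\kappa^2V^2, \tag{11}$$
and for every $i\in\mathcal B$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(g(\boldsymbol y)-\bar g(\boldsymbol z))^2\ \big|\ i\in\mathcal A\big]\le\kappa^2V^2. \tag{12}$$
Inequality (12) also holds without conditioning on $i\in\mathcal A$.

*Proof.* For a symmetric matrix $\mathbf A$ let $\Delta_{\mathbf A}=\frac12\sum_{a,b}\mathbf A_{ab}\partial_a\partial_b$. These operators commute and lower the degree, and $T_j=(\nabla^je^{\Delta_{\mathbf C}}g)(0)$.

Substitute $c_{\mathcal U}=\Delta_{\Psi_{\mathcal U}}$ in (9), apply both sides to $\nabla^je^{\Delta_{\mathbf I}}g$, and evaluate at $0$. This gives
$$T_j-\bar T_j=\sum_{1\le m\le(D-j)/2}\frac1{2^mm!}\sum_{\mathcal U_1,\dots,\mathcal U_m}(\Omega_m)_{\mathcal U_1\dots\mathcal U_m}\ \bar T_{j+2m}[\Psi_{\mathcal U_1}\otimes\dots\otimes\Psi_{\mathcal U_m}],$$
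where the brackets contract $2m$ indices.

The array of these contractions is obtained by applying $(\Psi^*)^{\otimes m}$ to $\bar T_{j+2m}$. Its Frobenius norm is therefore at most $\eta^m\|\bar T_{j+2m}\|_F$. Apply Lemma 8 for each value of the $j$ free indices, and use $(j+2m)!\le j!\,D^{2m}$. Minkowski's inequality in $m$ then gives
$$\Big(\mathbb E\sum_j\frac{\|T_j-\bar T_j\|_F^2}{j!}\Big)^{1/2}\le\sqrt\rho\,V\sum_{m\ge1}\big(D^{C_1/2+1}\eta\big)^m\le2\sqrt\rho\,D^{C_1/2+1}\eta\,V. \tag{13}$$
For large $C_2$ this proves (11).

On $\mathcal G$ we have $\|(\mathbf C^{1/2})^{\otimes j}-\mathbf I\|\le(1+\eta)^D-1\le2D\eta\le1$. By (10) and Hermite orthogonality, on this event
$$\mathbb E\big[(g-\bar g)^2\mid\mathcal A\big]\le8\sum_j\frac{\|T_j-\bar T_j\|_F^2}{j!}+8D^2\eta^2V^2.$$
Conditioning on $i\in\mathcal A$ multiplies the expectation of the first term by at most $1/\rho$. The factor $\sqrt\rho$ in (13) cancels this, which proves (12) for large $C_2$. Averaging over $i$ in one block removes the conditioning. ∎

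**Step 4: Rankings.** Let $D=o(\log d/\log\log d)$, so that $\kappa\le d^{-\delta_1/2}$ for large $d$. For $g\ne0$, the signs of $g(\boldsymbol y)$ and $\bar g(\boldsymbol z)$ agree unless $|\bar g|\le\sqrt\kappa\,V$ or $|g-\bar g|>\sqrt\kappa\,V$. For good $\mathcal F$, (T3) and (12) give
$$\mathbb P\big(\mathcal G,\ \operatorname{sgn}g(\boldsymbol y)\ne\operatorname{sgn}\bar g(\boldsymbol z)\ \big|\ \mathcal F,\ i\in\mathcal A\big)\le CD\kappa^{1/(2D)}+\kappa=o(1). \tag{14}$$
The bound is uniform in $g$ and $i\in\mathcal B$. It is trivial for $g=0$, and it also holds without conditioning on $i\in\mathcal A$.

Let $\overline{\operatorname{rank}}$ be the ranking defined by $\bar g_1(\boldsymbol z),\dots,\bar g_d(\boldsymbol z)$. Let $J$ be uniform in $\mathcal B$ and independent of $(\mathcal A,\boldsymbol z)$ given $\mathcal F$. Since $|\mathcal A|$ is fixed, conditioning on $I=i$ gives $\mathcal A$ the same law as conditioning on $i\in\mathcal A$. Apply (14) to the differences $g_i-g_j$ and sum over $j\in\mathcal D$. This yields
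$$\mathbb E\big|\operatorname{rank}(I)-\overline{\operatorname{rank}}(I)\big|=o(d),\qquad\mathbb E\big|\operatorname{rank}(J)-\overline{\operatorname{rank}}(J)\big|=o(d).$$
Given $\mathcal F$, each of $I$ and $J$ is uniform in $\mathcal B$ and independent of $\boldsymbol z$. Hence $\overline{\operatorname{rank}}(I)$ and $\overline{\operatorname{rank}}(J)$ have the same law.

Finally, the original ranking does not use the blocks. Given $(\mathbf X,\mathcal A,\boldsymbol y)$, the feature $J$ is uniform in $\mathcal D\setminus\mathcal A$ with probability $1-\rho$. Its conditional law is thus within $\rho+s/d$ of the uniform law on $\mathcal D$ in total variation. So $\operatorname{rank}(J)/d$ is asymptotically uniform, and the same follows for $\operatorname{rank}(I)/d$. This proves part 1.

**Step 5: Correlation.** Let $D\le d^\delta$ with $\delta=\delta_1/(2C_2)$, so that $\kappa\to0$. For good $\mathcal F$, the unconditioned form of (12) gives
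$$\mathbb E[g^2\mid\mathcal F]^{1/2}\ge\big(\mathbb P(\mathcal G\mid\mathcal F)^{1/2}-\kappa\big)V\ge V/2.$$
For $i\in\mathcal B$, (11) and Cauchy–Schwarz give
$$|\mathbb E[g\theta_i\mid\mathcal F]|=|\mathbb E[T_0\theta_i\mid\mathcal F]|\le\rho|\bar T_0|+\rho\kappa V\le4\rho\,\mathbb E[g^2\mid\mathcal F]^{1/2}.$$
For $i\notin\mathcal B$ we have $\theta_i=0$. Since $\mathbb P(i\in\mathcal B)=s/(\rho d)$ and $\mathcal F$ is bad with probability at most $d^{-2}$,
$$|\mathbb E\,g\theta_i|\le\big(4\sqrt{\rho s/d}+1/d\big)\|g\|_{L^2}.$$
Apply this to $g-\mathbb Eg$. As $\operatorname{Var}\theta_i\sim s/d$ and $\rho\to0$, part 2 follows. ∎

### A.6 Proof of Theorem 6

**Part 1.** Fix $\mathcal A$ and a small $\varepsilon>0$. Rename the size of each half $n$, which changes only constants, and put $v=n/s^q$.

Given $(\mathbf X,\boldsymbol y,\mathbf X')$, the residual $\boldsymbol e=\boldsymbol y'-\xi_{\mathcal A}(\mathbf X')$ is a centered Gaussian whose covariance has norm $\prec1$, by (5). Put $\boldsymbol r_{\mathcal B}=(\xi_{\mathcal B}-\xi_{\mathcal A})(\mathbf X')$. Minimality gives $\|\boldsymbol r_{\hat{\mathcal A}}\|^2\le2\langle\boldsymbol e,\boldsymbol r_{\hat{\mathcal A}}\rangle$. A Gaussian tail bound over at most $d^s$ sets shows that, with probability tending to one,
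$$\|\boldsymbol r_{\hat{\mathcal A}}\|^2\le s\,d^\varepsilon. \tag{15}$$
We show that every set far from $\mathcal A$ violates this bound.

For $j\in\mathcal A$, let $\iota_j$ be the total variance of the order-$q$ FANOVA components of $\xi_{\mathcal A}$ that contain $j$. Then
$$\iota_j=h_q^2\binom sq^{-2}\boldsymbol a^\top\mathbf P_j\boldsymbol a,\qquad\mathbf P_j=\sum_{j\in\mathcal S\subseteq\mathcal A,\,|\mathcal S|=q}\mathbf L_{\mathcal S}\succeq0,$$
where $\boldsymbol a=\mathbf C^{-1}\boldsymbol y\sim\mathcal N(0,\mathbf C^{-1})$ given $\mathbf X$. By (T1) and Lemma 7(a),
$$\operatorname{tr}\mathbf P_j=n\lambda^q\binom{s-1}{q-1}\big(1+O_\prec(n^{-1/2})\big),\qquad\|\mathbf P_j\|_F\prec ns^{(q-1)/2}+\sqrt n\,s^{q-1}\ll ns^{q-1}.$$
Also $\boldsymbol a^\top\mathbf P_j\boldsymbol a\ge\operatorname{tr}\mathbf P_j/\|\mathbf C\|-O_\prec(ns^{(q-1)/2}+\sqrt n\,s^{q-1})$. With (5) and (6), we conclude that with probability tending to one
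$$\min_{j\in\mathcal A}\iota_j\ge d^{-\varepsilon}v/s,\qquad\mathbb E_{\boldsymbol x}\,\xi_{\mathcal A}(\boldsymbol x)^4\le d^\varepsilon v^2.$$

Condition on such a first half, and take $\mathcal B$ with $|\mathcal A\setminus\mathcal B|\ge d^{-\varepsilon}s$. Obtain $\tilde{\boldsymbol x}$ from a fresh input $\boldsymbol x$ by resampling the features outside $\mathcal B$. Put $Z=\xi_{\mathcal A}(\boldsymbol x)-\xi_{\mathcal A}(\tilde{\boldsymbol x})$. Orthogonality of the components and the fourth moment bound give
$$\mathbb EZ^2\ge\frac2q\sum_{j\in\mathcal A\setminus\mathcal B}\iota_j\ge\frac2q\,d^{-2\varepsilon}v,\qquad\mathbb EZ^4\le16\,d^\varepsilon v^2.$$
By the Paley–Zygmund inequality, $Z^2\ge d^{-2\varepsilon}v/q$ with probability at least $2d^{-6\varepsilon}$ for large $d$. Because $\xi_{\mathcal B}(\boldsymbol x)=\xi_{\mathcal B}(\tilde{\boldsymbol x})$,
$$\mathbb P_{\boldsymbol x}\big((\xi_{\mathcal A}-\xi_{\mathcal B})(\boldsymbol x)^2\ge d^{-2\varepsilon}v/(4q)\big)\ge d^{-6\varepsilon}.$$
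Chernoff's bound over the rows of $\mathbf X'$ gives $\|\boldsymbol r_{\mathcal B}\|^2\ge d^{-9\varepsilon}n^2/s^q$, except with probability $\exp(-nd^{-6\varepsilon}/8)$.

Since $n\gg s^{(q+1)/2}\gg s$, for small $\varepsilon$ this holds simultaneously for all such $\mathcal B$ with probability tending to one, and it contradicts (15). Hence $|\mathcal A\setminus\hat{\mathcal A}|<d^{-\varepsilon}s$.

**Part 2.** We use $x-1-\log x\le(x-1)^2/x$, the bound $\mathbf C\succeq\sigma^2\mathbf I$, and Lemma 7(a). The mutual information between $\mathcal A$ and the data is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\mathbf C)\,\|\,\mathcal N(0,\mathbf I)\big)\le\frac{\mathbb E\|\mathbf C-\mathbf I\|_F^2}{2\sigma^2}\prec\frac{n^2}{s^q}+\frac{\chi n}s\ll s.$$
Fix $\varepsilon>0$. An $s$-set independent of $\mathcal A$ shares at least $\varepsilon s$ elements with it with probability at most $p_0=2^s(s/d)^{\varepsilon s}$. Fano's inequality gives
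$$\mathbb P\big(|\tilde{\mathcal A}\cap\mathcal A|\ge\varepsilon s\big)\le\frac{o(s)+\log2}{\log(1/p_0)}\to0.\qquad∎$$

## Frequently Asked Questions (FAQ)

**Q1: How does Theorem 3 compare with the guarantee of Zhu et al. [11]?** Their best score has a signal of $n/d^q$ times the order-$q$ influence, against an error of order $1/d$. For influence $1/s$, that comparison calls for $n\gg s\,d^{q-1}$. Theorem 3 halves the exponent of $d$, and Theorem 5 supplies a matching lower bound. The settings differ: they treat fixed polynomial targets and kernels that include lower orders, and they also analyze refitting.

**Q2: Are Shapley values the only optimal scores?** No. The weight $1/|\mathcal S|$ in (2) enters the proof only through the constants $a_r$, so any fixed positive weights depending on $|\mathcal S|$ work. Weight $1$ gives the total Sobol indices of the posterior mean. Weight $1/|\mathcal S|^2$ gives the mean square, over inputs, of the posterior mean of the local stochastic Shapley values of [3]. Those local explanations, once aggregated, therefore attain the same threshold.
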